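# A Short Proof of $PI^n$-Type Containment of Multi-Agent Systems Based on a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Wang, Ren, Hou and Tan proved that a $PI^n$-type algorithm with Riccati gains steers integrator followers to the convex hull of leaders whose trajectories are polynomials of degree at most $n$. The digraph is fixed, and every follower must be reachable from a leader. This paper gives a shorter, self-contained proof in two steps. First, a maximum principle bounds each follower's distance from the hull by a constant times the largest locally measured error. Second, all measured errors solve one scalar linear equation, whose roots are located by evaluating the Riccati inequality at a single vector. No augmented state, reference trajectory or M-matrix theory is needed. The proof covers followers of any order $m$, in continuous and in discrete time, with polynomial disturbances of degree at most $n-m$. The results on estimator-based control (without disturbances) and on discrete-time measurement noise follow from the same equation.

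## I. Introduction

In containment control of a multi-agent system (MAS), the followers use relative measurements to approach the convex hull of several leaders. Early work treated the problem through partial difference equations on graphs [2], [3]. Directed graphs were studied in [4], [5], and general linear agents in [6]. Cheng, Wang, Ren, Hou and Tan [1] considered leaders on polynomial trajectories of degree $n$. They showed that even single-integrator followers achieve containment if the controller has $n$ integral terms. They then extended this theorem to followers of any order and to discrete time.

The proof in [1] follows the standard route for such results:

1. A lemma from [4] shows that $-L_2^{-1}L_1$ is row stochastic, where $L_1$ and $L_2$ are blocks of the graph Laplacian.
2. Each position is stacked with its derivatives, and this matrix is used to build a reference trajectory inside the hull.
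3. The deviation from the reference obeys a Kronecker-product system, which is put in block triangular form.
4. Lyapunov's theorem is applied to each complex diagonal block, as in [7].

These tools remain in use. See [8] for the row-stochastic matrix, and [9] for a stacked-derivative analysis of multiple integral action.

This paper shows that containment can be proved without finding where in the hull the followers go. The contributions are as follows.

1. A static inequality (Lemma 2) bounds the distance to the hull by the errors that the followers measure. Its short proof uses convexity and the sign of the Laplacian at a maximum. It replaces steps 1 and 2.
2. The measured errors satisfy one scalar equation, and a one-line inequality locates its roots. This replaces steps 3 and 4.
3. The argument applies to every gain allowed in [1]. It proves the main theorem [1, Theorem 1] and, with short additions, Theorems 2–7 and Corollary 1 of [1]. One misprinted index is corrected in Remark 4.

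The ingredients have the following origins.

1. Lemma 1 is Taussky's argument [10]. The comparison function in Lemma 2 is a classical device for finite-difference error estimates, going back to Gerschgorin [11].
2. The case of zero measured error in Lemma 2 is the known containment of equilibria [2]–[5]. Shi, Hong and Johansson [12] also work directly with the largest distance to the hull. They differentiate it along trajectories, and their bound involves the leaders' speeds, which may be unbounded here.
3. Measured errors are a common choice of variable [6], and factoring a characteristic polynomial over the Laplacian spectrum is standard [13], [14].
4. Evaluating a Riccati relation at a frequency-dependent vector is due to Kalman [15]. The inequalities obtained below are one-vector forms of the matrix computations in [1], [7] and [16].

What is offered here is the combination of these ideas into a direct proof. The algorithms are those of [1].

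Section II states the problem and proves the two graph lemmas. Section III proves the main theorem. Sections IV and V treat high-order followers and discrete time, and Section VI concludes.

**Notations:** $\mathbf 1$ is the all-ones vector and $I$ is the identity matrix. The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\operatorname{dis}(y,C)=\inf_{c\in C}\|y-c\|$. The conjugate transpose of $w$ is $w^H$, and $\mathrm E$ denotes expectation. A polynomial of negative degree is zero.

## II. Preliminaries & Problem Statement

Let $\mathcal M=\{1,\dots,M\}$ be the leaders and $\mathcal N=\{M+1,\dots,M+N\}$ the followers. The constant weight $\alpha_{ij}\ge0$ is positive exactly when there is an edge from $j$ to $i$, and $\alpha_{ii}=0$. Leaders have no incoming edges, and each follower has in-degree $d_i=\sum_j\alpha_{ij}>0$.

For a scalar- or vector-valued function $f$ on the agents, put

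$$(\Delta f)_i=\sum_{j\in\mathcal M\cup\mathcal N}\alpha_{ij}(f_j-f_i),\qquad i\in\mathcal N .$$

Let $L$ be the follower block of the Laplacian, called $L_2$ in [1]. Thus $L_{ii}=d_i$, and $L_{ij}=-\alpha_{ij}$ for distinct followers $i,j$. It acts on vector-valued functions coordinate by coordinate, and

$$\Delta f=-L\,f|_{\mathcal N}\quad\text{whenever } f=0\text{ on }\mathcal M. \tag{1}$$

Write $\lambda_1,\dots,\lambda_N$ for the eigenvalues of $L$, and let $\lambda_{\min}=\min_i\Re\lambda_i$.

Agent $i$ has position $x_i(t)\in\mathbb R^p$. Follower $i$ measures the error $e_i=(\Delta x)_i$ and obeys

$$\mathfrak D^m x_i=u_i+\delta_i, \tag{2}$$

where $m\ge1$, $u_i$ is the control and $\delta_i$ is a disturbance. Until Section V, $\mathfrak D=d/dt$. The symbol $\mathfrak D^{-1}$ denotes an integrator with any initial value. The continuous-time closed loops below are linear constant-coefficient systems with polynomial inputs, so their solutions are global and smooth.

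Two assumptions are used.

- **(A1)** Every follower can be reached from some leader along a directed path.
- **(A2)** The leaders' positions are polynomials in time of degree at most $n$. The disturbances are polynomials of degree at most $n-m$.

**Definition 1.** Let $C(t)$ be the convex hull of the leaders' positions. *Containment* is achieved if $\operatorname{dis}(x_i(t),C(t))\to0$ for all $i\in\mathcal N$ and all initial conditions.

The first lemma shows that the spectral conditions imposed on the gains can be met.

**Lemma 1.** *Under (A1), every eigenvalue $\lambda$ of $L$ has $\Re\lambda>0$. If in addition all $d_i\le1$, then $|1-\lambda|<1$.*

*Proof.* Let $Lv=\lambda v$ with $\max_j|v_j|=1$, and set $v=0$ on $\mathcal M$. Take a path from a leader to a follower where $|v|=1$, and let $i$ be its first vertex with $|v_i|=1$. The preceding vertex $j$ has $\alpha_{ij}>0$ and $|v_j|<1$. Hence

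$$|d_i-\lambda|=\Big|\sum_l\alpha_{il}v_l\Big|<d_i .$$

This gives $\Re\lambda>0$. If $d_i\le1$, it also gives $|1-\lambda|\le(1-d_i)+|d_i-\lambda|<1$. ∎

The second lemma contains all the geometry of the problem.

**Lemma 2.** *Suppose that $L$ is invertible, and let $\tau=L^{-1}\mathbf 1$. For arbitrary positions $x$, with $e=\Delta x$ and $C$ the leaders' convex hull,*

$$\operatorname{dis}(x_i,C)\le\tau_i\max_{j\in\mathcal N}\|e_j\|,\qquad i\in\mathcal N. \tag{3}$$

*Proof.* Put $\rho_j=\operatorname{dis}(x_j,C)$. The distance to $C$ is convex and $1$-Lipschitz, and $x_i=\sum_j(\alpha_{ij}/d_i)x_j-e_i/d_i$. Therefore $d_i\rho_i\le\sum_j\alpha_{ij}\rho_j+\|e_i\|$, that is, $(\Delta\rho)_i\ge-\|e_i\|$.

Set $\tau=0$ on $\mathcal M$, so that $\Delta\tau=-\mathbf 1$ by (1). For any $c>\max_j\|e_j\|$, the function $f=\rho-c\tau$ has $\Delta f>0$ at every follower. A follower maximizing $f$ would have $\Delta f\le0$. So the maximum is attained at a leader, where $f=0$. Thus $\rho\le c\tau$, and letting $c$ decrease to $\max_j\|e_j\|$ gives (3). ∎

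*Remark 1.* The constant in (3) is optimal. Equality holds when all leaders are at the origin and $x_i=\tau_iv$ for a unit vector $v$. The bound could also be deduced from the nonnegativity of $L^{-1}$, but the proof above needs no such information.

## III. Containment in the Continuous-Time Domain

Let $m=1$ and $\nu=n+1$. The $PI^n$-type algorithm of [1] is

$$u_i=\sum_{l=0}^{n}\kappa_l\,\mathfrak D^{-l}e_i . \tag{4}$$

Let $A$ be the $\nu\times\nu$ matrix with ones on the superdiagonal and zeros elsewhere. Let $B=(0,\dots,0,1)^T$ and $K=(\kappa_{\nu-1},\dots,\kappa_0)$. Call $K$ a *Riccati gain of order $\nu$* if, for some real symmetric $P>0$ and some $\varepsilon>0$,

$$K=\varepsilon B^TP,\qquad 2\varepsilon\lambda_{\min}\ge1,\qquad A^TP+PA+I-PBB^TP\le0. \tag{5}$$

**Theorem 1.** *Assume (A1) and (A2) with $m=1$. If $K$ is a Riccati gain of order $n+1$, then (4) achieves containment, and the convergence is exponential.*

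*Proof.* Put $w(s)=(1,s,\dots,s^{\nu-1})^T$ and $\kappa(s)=Kw(s)$. Substitute (4) into (2) and apply $\mathfrak D^n$. By (A2),

$$\mathfrak D^\nu x=\kappa(\mathfrak D)e\ \text{ on }\mathcal N,\qquad \mathfrak D^\nu x=0\ \text{ on }\mathcal M. \tag{6}$$

Applying $\Delta$ and using (1) gives

$$Q(\mathfrak D)e=0,\qquad Q(s)=s^\nu I+\kappa(s)L. \tag{7}$$

Multiply by the adjugate of the polynomial matrix $Q$. Every coordinate of every $e_i$ then solves the scalar equation $\chi(\mathfrak D)y=0$, where $\chi$ is the monic polynomial

$$\chi(s)=\det Q(s)=\prod_{i=1}^N\big(s^\nu+\lambda_i\kappa(s)\big).$$

Let $s$ be a root of $\chi$ and write $w=w(s)$. Then $s^\nu=-\lambda Kw$ for an eigenvalue $\lambda$ of $L$, so

$$Aw=sw-s^\nu B=sw+\lambda(Kw)B. \tag{8}$$

Evaluate the matrix inequality in (5) at $w$, using (8) and $Kw=\varepsilon B^TPw$:

$$2(\Re s)\,w^HPw+\|w\|^2+(2\varepsilon\Re\lambda-1)\,|B^TPw|^2\le0 . \tag{9}$$

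The second term is positive and the third is nonnegative, so $\Re s<0$.

Solutions of $\chi(\mathfrak D)y=0$ are linear combinations of functions $t^je^{st}$ with $\chi(s)=0$. Hence the errors $e_i$ tend to zero exponentially. By (5), $L$ is invertible, and Lemma 2 applied at each time completes the proof. ∎

*Remark 2.* In [1, Theorem 1] the gain satisfies $\varepsilon\ge\frac12\max\{1,\sigma^{-1}\}$ for some $\sigma\in(0,\lambda_{\min})$. This implies $2\varepsilon\lambda_{\min}\ge1$, so every gain allowed there is covered. Inequality (9) also gives $\Re s\le-1/(2\|P\|)$. The distances are therefore $O(e^{-\gamma t})$ for every $\gamma<1/(2\|P\|)$.

Riccati gains always exist under (A1). Lemma 1 provides $\varepsilon$. For a controllable pair such as $(A,B)$, the equation $A^TP+PA+I-PBB^TP=0$ has a positive definite solution [17]. The convergence proof itself uses neither fact.

## IV. Extension to High-Order Followers

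For general $m$, put $\nu=\max\{m,n+1\}$. The algorithm of [1] is

$$u_i=\sum_{l=0}^{\nu-1}\kappa_l\,\mathfrak D^{m-1-l}e_i , \tag{10}$$

which reduces to (4) when $m=1$.

**Theorem 2.** *Assume (A1) and (A2). If $K$ is a Riccati gain of order $\nu$, then (10) achieves containment exponentially.*

*Proof.* Substitute (10) into (2) and apply $\mathfrak D^{\nu-m}$, which annihilates the disturbances. The result is (6). From (6) onward, the proof of Theorem 1 does not involve $m$ or $n$. ∎

When the derivatives of $e_i$ are not measured, [1] uses estimates $z_i^r$ of $\mathfrak D^{r-1}x_i$ for $r=1,\dots,m$. The leaders supply exact values, and the followers run

$$\mathfrak Dz_i^r=z_i^{r+1}+h_r\big((\Delta z^1)_i-e_i\big),\qquad z_i^{m+1}:=u_i . \tag{11}$$

The *estimator-based algorithm* is (10) with $\mathfrak D^{r-1}e_i$ replaced by $(\Delta z^r)_i$ for $r=2,\dots,m$.

Call a polynomial $\psi$ *stable* if all solutions of $\psi(\mathfrak D)y=0$ decay exponentially. This is a condition on its roots, so a product of stable polynomials is stable.

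**Theorem 3.** *Assume (A1), (A2) and $\delta=0$. Let $K$ and $H=(h_m,\dots,h_1)$ be Riccati gains of orders $\nu$ and $m$. Then the estimator-based algorithm achieves containment exponentially.*

*Proof.* The estimation errors $y^r=z^r-\mathfrak D^{r-1}x$, $r\le m$, vanish on $\mathcal M$. On $\mathcal N$, equations (1), (2) and (11) give

$$y^{r+1}=\mathfrak Dy^r+h_rLy^1\quad(r=1,\dots,m),\qquad y^{m+1}=0 .$$

Successive substitution yields $(\mathfrak D^mI+h(\mathfrak D)L)y^1=0$, where $h(s)=\sum_rh_rs^{m-r}$. This is (7) with the gain $H$. Hence $\psi(s)=\det(s^mI+h(s)L)$ is stable and $\psi(\mathfrak D)y^1=0$. By the recursion, $\psi(\mathfrak D)y^r=0$ for every $r$.

The control differs from (10) by $g=\sum_{r=2}^m\kappa_{m-r}\Delta y^r$, so (7) becomes $Q(\mathfrak D)e=-L\mathfrak D^{\nu-m}g$. Since $\psi(\mathfrak D)g=0$, it follows that $(\chi\psi)(\mathfrak D)e=0$. The polynomial $\chi\psi$ is stable, and Lemma 2 applies. ∎

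*Remark 3.* In [1] the estimator gain is written in the dual form $(h_1,\dots,h_m)^T=\varepsilon P_eG^T$. Here $G=(1,0,\dots,0)$, and $P_e>0$ solves the $m\times m$ inequality

$$AP_e+P_eA^T+I-P_eG^TGP_e\le0 .$$

Let $J$ be the matrix that reverses the coordinates. Then $JAJ=A^T$ and $JG^T=B$, so $P=JP_eJ$ satisfies the inequality in (5) and $H=\varepsilon B^TP$. Thus Theorems 2 and 3 contain [1, Theorems 2 and 3].

## V. Extension to the Discrete-Time Domain

In this section $\mathfrak Dy[k]=y[k+1]-y[k]$, and $\mathfrak D^{-1}$ is summation. For large $k$, solutions of $\chi(\mathfrak D)y=0$ are linear combinations of sequences $k^j(1+s)^k$ with $\chi(s)=0$. Stability therefore means $|1+s|<1$ for every root $s$.

### A. Followers of Any Order

The discrete-time algorithms of [1] are (10) and (11) with the weights $\alpha_{ij}$ replaced by $\alpha_{ij}/(1+d_i)$. From now on, $\Delta$, $e$ and $L$ refer to the rescaled weights. Rescaling preserves (A1) and makes every in-degree less than one. By Lemma 1, there is an $\varepsilon$ with

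$$0<\varepsilon<1,\qquad |1-\lambda_i|\le\varepsilon\quad(i=1,\dots,N). \tag{12}$$

Any other positive rescaling that satisfies (12) is equally allowed. This includes the uniform rescaling $\mu\alpha_{ij}$ of [1, Corollary 1].

Put $\hat A=I+A$. Call $K$ a *discrete Riccati gain of order $\nu$* if, for some $\varepsilon$ as in (12) and some real symmetric $P>0$, with $b=B^TPB$,

$$K=b^{-1}B^TP\hat A,\qquad P>\hat A^TP\hat A-(1-\varepsilon^2)\,b^{-1}\hat A^TPBB^TP\hat A . \tag{13}$$

The Appendix constructs such a $P$ for every $\varepsilon\in(0,1)$.

**Theorem 4.** *Assume (A1) and (A2), and let $K$ be a discrete Riccati gain of order $\nu$. Then (10) achieves containment exponentially. So does the estimator-based algorithm, provided that $\delta=0$ and $H$ is a discrete Riccati gain of order $m$.*

*Proof.* The derivations of (6)–(8) and of $\chi(\mathfrak D)e=0$ are algebraic and hold unchanged. Let $s$ be a root of $\chi$, with $w$ and $\lambda$ as in (8). Put $q=Kw$ and $v=\hat Aw-qB$. The definition of $K$ gives $B^TPv=0$, and (8) gives

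$$(1+s)w=v+(1-\lambda)qB .$$

By Pythagoras' theorem for the norm $\|y\|_P^2=y^HPy$,

$$
\begin{aligned}
|1+s|^2\|w\|_P^2&=\|v\|_P^2+|1-\lambda|^2b|q|^2\\
&\le\|v\|_P^2+\varepsilon^2b|q|^2\\
&=\|\hat Aw\|_P^2-(1-\varepsilon^2)b|q|^2<\|w\|_P^2 .
\end{aligned}
$$

The last step is (13) evaluated at $w$. Hence $\chi$ is stable, and Lemma 2 gives the first claim. The same computation with $H$ shows that $\psi$ is stable, so the proof of Theorem 3 gives the second claim. ∎

*Remark 4.* Theorem 4 contains Theorems 4, 6 and 7 and Corollary 1 of [1]. Since $J\hat AJ=\hat A^T$, the substitution in Remark 3 turns the discrete estimator gain of [1] into the form (13). In the discrete estimator-based law of [1], the coefficient of the term in $z^{m-l}$ is printed as $\kappa_{m-l-1}$. It is read here as $\kappa_l$, which is the coefficient used in that paper's proof.

### B. Measurement Noise

Suppose that (10) receives $e_i+\eta_i$ in place of $e_i$. In [1, Theorem 5], $m=1$ and each $\eta_i$ is a weighted sum of independent white noises. That case is included in the next result.

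**Theorem 5.** *Assume (A1) and (A2), and let $K$ be a discrete Riccati gain of order $\nu$. Let the initial data be deterministic, and suppose that $\mathrm E\,\eta_i[k]=0$ and $\sup_k\mathrm E\|\eta_i[k]\|^2<\infty$ for all $i\in\mathcal N$. Then, for every follower $i$,*

$$\operatorname{dis}(\mathrm E\,x_i[k],C[k])\to0,\qquad \sup_k\mathrm E\big[\operatorname{dis}(x_i[k],C[k])^2\big]<\infty .$$

*Proof.* Each position is an affine function of finitely many noise samples, so it has a finite second moment. The expectations obey the noise-free closed loop, and Theorem 4 gives the first claim.

With noise, (7) becomes $Q(\mathfrak D)e=-L\kappa(\mathfrak D)\eta$. Hence $\chi(\mathfrak D)e=f$, where $f$ is a fixed linear combination of finitely many shifts of $\eta$. In particular, $f$ is bounded in mean square. Since $\chi$ is stable, $e$ is the sum of a free response that decays in mean square and the convolution of $f$ with an absolutely summable sequence. The triangle inequality for the mean-square norm gives $\sup_k\mathrm E\|e_j[k]\|^2<\infty$ for every $j$. Finally, Lemma 2 gives

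$$\mathrm E\big[\operatorname{dis}(x_i[k],C[k])^2\big]\le\tau_i^2\sum_{j\in\mathcal N}\mathrm E\|e_j[k]\|^2 ,$$

which proves the second claim. ∎

## VI. Conclusions

Under (A1), (A2) and the Riccati gain conditions, the containment theorems of [1] follow from two facts. The measured errors solve a stable scalar equation, and a maximum principle converts small measured errors into a small distance from the hull. The second fact involves no dynamics. For this reason the same lemma serves for every follower order, for both time domains, and in the presence of estimators or noise.

## Appendix

The following construction uses the parametric Lyapunov equation of Zhou, Lin and Duan [18]. It is needed only to show that discrete Riccati gains exist.

**Lemma 3.** *For every $\varepsilon\in(0,1)$, the inequality in (13) has a solution $P>0$.*

*Proof.* Put $\theta=\varepsilon^{2/\nu}$ and

$$W=\sum_{k\ge1}\theta^k(\hat A^{-k}B)(\hat A^{-k}B)^T .$$

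The series converges because $\hat A^{-k}$ grows polynomially in $k$. The vectors $B,\hat AB,\dots,\hat A^{\nu-1}B$ form a triangular basis of $\mathbb R^\nu$. Their images under $\hat A^{-\nu}$ occur in the series, so $W>0$. Shifting the index gives

$$\hat AW\hat A^T=\theta(W+BB^T).$$

Let $P=W^{-1}$ and $b=B^TPB$. Taking determinants gives $1=\theta^\nu(1+b)$, so $1/(1+b)=(1-\varepsilon^2)/b$. Taking inverses, with $(W+BB^T)^{-1}=P-PBB^TP/(1+b)$, gives

$$\hat A^TP\hat A-(1-\varepsilon^2)\,b^{-1}\hat A^TPBB^TP\hat A=\theta P<P ,$$

as required. ∎
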